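# Merging of Opinions Under Social Influence: Learning and Exaggeration with Dependent Signals

Claude

*Autonomous unpublished manuscript*

***Abstract*— We study agents on a finite, strongly connected network who average their Bayesian posteriors, with positive weight, with their neighbors' previous beliefs. Signals are finite-valued and may be dependent over time. We prove a Blackwell–Dubins theorem for this rule on arbitrary state spaces: if one profile of priors is absolutely continuous with respect to another, and neither rules out a signal, then the two societies' forecasts merge under the law generated by the first one's forecasts. For signal streams that are independent across agents, this has two opposite consequences. If agents average beliefs about countably many full-support *laws*, and one agent has a grain of truth, the society rejects exactly the laws that a Bayesian observer of all signals rejects. If they average beliefs about future *events*, the society can forecast correctly while becoming certain of a false law. For stationary 2-dependent streams we identify this law, provided that it is positive and no prior excludes it. It multiplies the $k$th Boolean cumulant of an agent's signals by $a^{1-k}$, where $a$ is her self-confidence. We prove a similar exaggeration for finitely many hidden Markov theories with common marginals when self-confidence is small.**

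## I. Introduction

Much of what people learn from one another concerns processes with memory. A good harvest, a week of strong sales, or a rise in prices says something about the mechanism behind it, and also about what will happen next. A person who consults her friends may therefore be pooling two kinds of opinion: opinions about how the world works, and opinions about what is going to happen. When observations are independent over time, the two coincide.

Tahbaz-Salehi, Sandroni, and Jadbabaie [1] introduced a model in which each agent averages her Bayesian posterior with the previous beliefs of her neighbors. For finitely many states and signals that are i.i.d. over time, they proved that a strongly connected society forecasts correctly as soon as one member gives the truth positive probability. They presented this as a weakening of the absolute continuity condition of Bayesian learning, and asked how much information the society aggregates. The Bayesian theory of merging [2], [3], however, applies to arbitrary stochastic processes. In this paper, we ask what becomes of that theory under social influence.

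First, we prove a merging theorem for arbitrary state spaces and history-dependent likelihoods (Theorem 1). Absolute continuity is still sufficient for correct forecasts, but the measure that must be absolutely continuous is a prior that yields correct forecasts *after social averaging*. That prior need not be the truth.

Second, we consider agents who pool beliefs about countably many full-support laws, with streams independent across agents and a grain of truth. Such a society discards exactly the laws that a Bayesian with access to every signal would discard. Each agent's forecast of her entire future also merges with the truth (Theorem 2). No stationarity, mixing, or identifiability is needed.

Third, we consider agents who pool beliefs about events. When the true one-step probabilities are bounded below, we determine the sets of future signals about which opinions must merge. They are the sets that one messenger could collect while traveling through the network (Theorem 3). We then show that the society can converge to an explicit *exaggeration* of the truth. For independent stationary 2-dependent streams, this occurs on every strongly connected network, whenever the exaggerated law is positive and not excluded by the priors (Theorem 4). In one example, agents who weight themselves and nine neighbors equally conclude that a serial correlation of $0.02$ is $0.2$, although each would have learned the correct value alone. Theorem 5 gives a counterpart for hidden Markov signals and small self-confidence.

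The i.i.d. case has a large literature. Learning of the state was established in [4], [5]. Later work treats random networks [6], convergence rates [7], other aggregation rules [8], [9], and continuous parameters under logarithmic pooling [10]. Models with a changing state, such as [11], [12], study tracking when the law of motion is known. To our knowledge, no merging theorem was available for the rule of [1] with dependent signals.

Our exaggeration results have two conceptual precedents. Ranjan and Gneiting [13] show that linear pools of calibrated forecasts are underconfident. Rabin and Vayanos [14] show that an agent who commits the gambler's fallacy may compensate by inferring spurious persistence. Here the agents may share a correct prior, and averaging alone produces the distortion.

Section II gives the model and Section III the notions of learning. Section IV proves the merging theorem. Sections V and VI apply it to beliefs over laws and over events, and Section VII concludes.

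## II. The Model

### A. Agents and Observations

There are $n\ge2$ agents. At each time $t\ge1$, agent $i$ observes a signal $s^i_t$ in a finite set $S_i$. Let $S=\prod_iS_i$ and $\Omega=S^{\mathbb N}$, and let $\mathcal F_t$ be generated by all signals up to time $t$. The true law of the signals is $\mathbb P^*$.

The state space $\Theta$ is any measurable space. In state $\theta$, agent $i$ takes $s^i_{t+1}$ to have distribution $\ell_{i,t}(\cdot|\theta)$. This likelihood is measurable in $\theta$ and may depend on the history up to time $t$. Two specifications are of particular interest.

*Beliefs over laws.* Each $\theta$ specifies a law $P_i^\theta$ for the stream of each agent, and $\ell_{i,t}(\cdot|\theta)=P_i^\theta(\cdot|s^i_1,\dots,s^i_t)$.

*Beliefs over events.* Here $\Theta=\Lambda\times\Omega$. A state $(\lambda,r)$ consists of a theory $\lambda$ and a complete course of events $r=(r^i_t)$, and
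$$\ell_{i,t}(\sigma|\lambda,r)=\mathbf 1\{r^i_{t+1}=\sigma\}.$$
When we say that theory $\lambda$ has law $\mathbb P^\lambda$, we mean that every prior gives $r$ this conditional distribution. If $\mathbb P^\lambda$ is a hidden Markov model, agents in effect pool their beliefs about both the theory and the current hidden state.

With finitely many i.i.d. theories, both specifications give the belief dynamics of [1].

### B. Social Structure

Influence is described by a stochastic matrix $A=(a_{ij})$. The neighbors of $i$ are $\mathcal N_i=\{j\ne i:a_{ij}>0\}$, and we draw an edge from each of them to $i$. Let $d(j,i)$ be the length of a shortest directed path from $j$ to $i$, with $d(i,i)=0$.

**Throughout, the network is strongly connected and every self-confidence $a_{ii}$ is positive.** Hence $a_{ii}<1$ and $A^k\to\mathbf 1v'$, where $v$ is a strictly positive probability vector with $v'A=v'$. Put $w_i=v_ia_{ii}$.

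### C. Belief Updates

Agent $i$ has a belief $\mu_{i,t}$ on $\Theta$ and a forecast $m_{i,t}(\sigma)=\int\ell_{i,t}(\sigma|\theta)\,d\mu_{i,t}(\theta)$. Her Bayesian update is $BU(\mu_{i,t};\sigma)=\ell_{i,t}(\sigma|\cdot)\mu_{i,t}/m_{i,t}(\sigma)$. As in [1],
$$\mu_{i,t+1}=a_{ii}BU(\mu_{i,t};s^i_{t+1})+\sum_{j\in\mathcal N_i}a_{ij}\mu_{j,t}.\tag{1}$$
We write $\bar\mu_t=\sum_iv_i\mu_{i,t}$. When comparing two profiles of priors $\mu$ and $\nu$, we run (1) from each on the same signals and write $m^\mu$ and $m^\nu$ for the forecasts.

**All profiles are assumed admissible**, meaning that their forecasts are strictly positive after every history. This is automatic if likelihoods are positive. For beliefs over events, it holds if each prior gives every finite history positive probability.

## III. Notions of Learning

*Definition 1:* The forecasts of agent $i$ are *eventually correct* on a path if $m_{i,t}(\sigma)-\mathbb P^*(s^i_{t+1}=\sigma|\mathcal F_t)\to0$ for every $\sigma\in S_i$.

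This is weak merging in the sense of [3]. Strong merging requires convergence in total variation of forecasts about the entire future. Our results on both rest on the following object.

*Definition 2:* The *self-generated law* $\mathbb Q^\mu$ of a profile $\mu$ is the law on $\Omega$ under which, given $\mathcal F_t$, the signals $s^1_{t+1},\dots,s^n_{t+1}$ are independent with distributions $m^\mu_{1,t},\dots,m^\mu_{n,t}$.

For a single Bayesian, the self-generated law is the one she believes in. For a society, the two can differ.

We write $D(\cdot\|\cdot)$ for relative entropy and $h^2(p,q)=\sum_\sigma(\sqrt{p(\sigma)}-\sqrt{q(\sigma)})^2$. Recall that $h$ is a metric, and that $h^2(p,q)$ is at most $D(p\|q)$ and at most $\sum(p-q)^2/q$. We also use the following fact [2, Theorem 2].

**(F)** If uniformly bounded random variables $\xi_t$ converge almost surely to $\xi$, and $\sigma$-fields $\mathcal G_t$ increase to $\mathcal G$, then $\mathbb E[\xi_t|\mathcal G_t]\to\mathbb E[\xi|\mathcal G]$ almost surely.

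## IV. Merging in Strongly Connected Social Networks

We begin with two lemmas. The first shows that the relative entropy between two societies bounds the total disagreement in their forecasts. When $\nu$ is a point mass, its proof reduces to the logarithmic submartingale of [1]. For one agent, the argument is familiar from filtering [15].

*Lemma 1:* Let $V_t=\sum_iv_iD(\nu_{i,t}\|\mu_{i,t})$, and suppose $V_0<\infty$. Consider any law under which $s^i_{t+1}$ has conditional distribution $m^\nu_{i,t}$ given $\mathcal F_t$, for all $i$ and $t<T$. Then
$$\mathbb E\sum_{t<T}\sum_iw_iD(m^\nu_{i,t}\|m^\mu_{i,t})\le V_0.\tag{2}$$
In particular, $D(\mathbb Q^\nu\|\mathbb Q^\mu)\le V_0/\min_iw_i$.

*Proof:* The two beliefs of agent $i$ induce joint distributions of $(\theta,s^i_{t+1})$ with the same conditional distribution given $\theta$. The chain rule therefore gives
$$D(\nu_{i,t}\|\mu_{i,t})=D(m^\nu_{i,t}\|m^\mu_{i,t})+\sum_\sigma m^\nu_{i,t}(\sigma)D\big(BU(\nu_{i,t};\sigma)\|BU(\mu_{i,t};\sigma)\big).$$
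Applying joint convexity of $D$ to (1) and taking conditional expectations,
$$\mathbb E[D(\nu_{i,t+1}\|\mu_{i,t+1})|\mathcal F_t]\le\sum_{j=1}^na_{ij}D(\nu_{j,t}\|\mu_{j,t})-a_{ii}D(m^\nu_{i,t}\|m^\mu_{i,t}).$$
Multiply by $v_i$ and sum over $i$ and $t<T$. Since $v'A=v'$ and $V_T\ge0$, we obtain (2). Finally, by the chain rule, $D(\mathbb Q^\nu\|\mathbb Q^\mu)$ is the $\mathbb Q^\nu$-expectation of $\sum_{t,i}D(m^\nu_{i,t}\|m^\mu_{i,t})$. ∎

The second lemma describes a society under its own self-generated law.

*Lemma 2:* The following hold $\mathbb Q^\mu$-almost surely.

(a) For a fixed measurable $B\subseteq\Theta$, all $\mu_{i,t}(B)$ converge to a common limit $\mu_\infty(B)$.

(b) For a fixed countable measurable partition $(B_k)$ of $\Theta$, $\sum_k\mu_\infty(B_k)=1$.

(c) For a fixed measurable singleton $\{\theta\}$, if $\mu_\infty(\theta)>0$, then $\sum_th^2(\ell_{i,t}(\cdot|\theta),m_{i,t})<\infty$ for every $i$.

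*Proof:* Let $\phi_{i,t}(\sigma)=BU(\mu_{i,t};\sigma)(B)-\mu_{i,t}(B)$. By (1),
$$\bar\mu_{t+1}(B)-\bar\mu_t(B)=\sum_iw_i\phi_{i,t}(s^i_{t+1}).$$
Under $\mathbb Q^\mu$, the summands are conditionally independent and centered. Thus $\bar\mu_t(B)$ is a martingale in $[0,1]$. It has a limit $\mu_\infty(B)$, and
$$\mathbb E\sum_{t,i}w_i^2\sum_\sigma m_{i,t}(\sigma)\phi_{i,t}(\sigma)^2\le1.\tag{3}$$
In particular, $\phi_{i,t}(s^i_{t+1})\to0$. The vector $\mu_t(B)=(\mu_{i,t}(B))_i$ then satisfies $\mu_{t+k}(B)-A^k\mu_t(B)\to0$ for each $k$. Since $A^k\to\mathbf 1v'$, (a) follows.

The sum in (b) is at most one by Fatou's lemma, and its expectation is $\sum_k\bar\mu_0(B_k)=1$. For (c), take $B=\{\theta\}$. The innermost sum in (3) is then at least $\mu_{i,t}(\theta)^2h^2(\ell_{i,t}(\cdot|\theta),m_{i,t})$. ∎

We can now state the merging theorem.

*Theorem 1:* Suppose that either

(i) $\nu_{i,0}\ll\mu_{i,0}$ for every $i$, or

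(ii) all likelihoods are strictly positive and $\bar\nu_0\ll\bar\mu_0$.

Then $\mathbb Q^\nu\ll\mathbb Q^\mu$, and
$$\sum_{t,i}h^2(m^\nu_{i,t},m^\mu_{i,t})<\infty\qquad\mathbb Q^\nu\text{-almost surely.}\tag{4}$$
In particular, if $\mathbb P^*=\mathbb Q^\nu$, then the society started from $\mu$ has eventually correct forecasts and satisfies the conclusions of Lemma 2, $\mathbb P^*$-almost surely.

The theorem requires neither an atom at the truth nor finite relative entropy. Under (ii), it is enough that one agent's prior dominate $\bar\nu_0$. One might expect that the hypothesis could be replaced by the classical one, that $\mathbb P^*$ be absolutely continuous with respect to the agents' prior predictions. This fails even when those predictions equal $\mathbb P^*$.

*Example 1:* Let signals be fair $\pm1$ variables. Each pair $(s^i_{2k-1},s^i_{2k})$ has correlation $\rho$, where $0<\rho<\min_ia_{ii}$, and distinct pairs are independent. Agents hold beliefs over events, with common prior $\mathbb P^*$.

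At even times, all beliefs about the future equal the prior. At an odd time $t$, agent $i$ averages her posterior with the beliefs of neighbors who have not heard of $s^i_t$. Her expectation of $s^i_{t+1}$ is therefore $a_{ii}\rho s^i_t$, whereas the correct value is $\rho s^i_t$. The error never diminishes. If the common prior instead assigns the false correlation $\rho/a_{ii}$ to stream $i$, every forecast is exactly right.

*Proof of Theorem 1:* Assume (i), and let $f_i=d\nu_{i,0}/d\mu_{i,0}$. Define
$$\nu^N_{i,0}=z_{i,N}^{-1}\min(f_i,N)\,\mu_{i,0},$$
where the normalizing constants $z_{i,N}$ increase to one. By induction, $\nu^N_{i,t}$ and $\nu_{i,t}$ have the same null sets, so $\nu^N$ is admissible. Moreover,
$$D(\nu^N_{i,0}\|\mu_{i,0})\le\log(N/z_{i,N}),\qquad D(\nu^N_{i,0}\|\nu_{i,0})\le\log(1/z_{i,N}).$$

Lemma 1 applied to the first pair gives $\mathbb Q^{\nu^N}\ll\mathbb Q^\mu$. Applied to the second, with Pinsker's inequality, it gives $\mathbb Q^{\nu^N}\to\mathbb Q^\nu$ in total variation. Hence $\mathbb Q^\nu\ll\mathbb Q^\mu$. By (2) for both pairs and the triangle inequality, the sum in (4) is finite $\mathbb Q^{\nu^N}$-almost surely. Letting $N\to\infty$ proves (4).

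Under (ii), $\mu_{i,t+1}$ has the same null sets as $\mu_{i,t}+\sum_{j\in\mathcal N_i}\mu_{j,t}$. Thus $\mu_{i,n-1}$ is equivalent to $\bar\mu_0$, and likewise for $\nu$. Apply case (i) after each history of length $n-1$. There are finitely many such histories, each of positive $\mathbb Q^\mu$-probability, so the conclusions follow. ∎

## V. Beliefs over Laws: Information Aggregation

When beliefs concern laws and streams are independent across agents, a society certain of the true law generates that law. Theorem 1 then gives an exact description of the information aggregated.

*Theorem 2:* Consider beliefs over laws with $\Theta$ countable. Suppose every $P_i^\theta$ gives every finite word positive probability, $\mathbb P^*=\bigotimes_iP_i^{\theta^*}$, and some agent assigns positive prior probability to $\theta^*$. Then, $\mathbb P^*$-almost surely:

(a) All beliefs converge in total variation to one probability distribution $\mu_\infty$.

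(b) The support of $\mu_\infty$ equals that of the limiting posterior of a Bayesian who has prior $\bar\mu_0$ and observes all signals.

(c) Every agent merges strongly with the truth:
$$\Big\|\sum_\theta\mu_{i,t}(\theta)P_i^\theta(\cdot|s^i_1,\dots,s^i_t)-P_i^{\theta^*}(\cdot|s^i_1,\dots,s^i_t)\Big\|_{TV}\to0.$$

*Proof:* Take $\nu_{i,0}=\delta_{\theta^*}$. Then $\mathbb Q^\nu=\mathbb P^*$, and Theorem 1(ii) applies. Part (a) follows from Lemma 2(a),(b) and Scheffé's lemma.

Fix $\theta$ with $\bar\mu_0(\theta)>0$. The likelihood ratio
$$Z^\theta_{i,t}=P_i^\theta(s^i_1\cdots s^i_t)/P_i^{\theta^*}(s^i_1\cdots s^i_t)$$
is a nonnegative martingale, with a finite limit $Z^\theta_i$. We claim that, almost surely,
$$\mu_\infty(\theta)>0\iff Z_i^\theta>0\text{ for all }i.\tag{5}$$

If $\mu_\infty(\theta)>0$, then Lemma 2(c) and (4) show that $H_t=h^2(\ell_{i,t}(\cdot|\theta),\ell_{i,t}(\cdot|\theta^*))$ is summable. We use the classical Hellinger argument [16]. The variable $\xi_t=(Z^\theta_{i,t+1}/Z^\theta_{i,t})^{1/2}-1$ exceeds $-1$, with conditional mean $-H_t/2$ and conditional second moment $H_t$. On $\{\sum H_t<\infty\}$, both $\sum\xi_t$ and $\sum\xi_t^2$ therefore converge almost surely. Hence $Z_i^\theta=\prod_t(1+\xi_t)^2>0$.

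Conversely, all agents give $\theta$ positive probability at time $n-1$. Concavity of the logarithm in (1) gives
$$\sum_iv_i\log\mu_{i,t}(\theta)\ge\sum_iv_i\log\mu_{i,n-1}(\theta)+\sum_iw_i\log\prod_{u=n-1}^{t-1}\frac{\ell_{i,u}(s^i_{u+1}|\theta)}{m_{i,u}(s^i_{u+1})}.$$
The product equals $Z^\theta_{i,t}/Z^\theta_{i,n-1}$ divided by $\prod_um_{i,u}(s^i_{u+1})/\ell_{i,u}(s^i_{u+1}|\theta^*)$. This divisor is a nonnegative martingale, so it is almost surely bounded. If all $Z_i^\theta$ are positive, the right side is bounded below and $\mu_\infty(\theta)>0$. This proves (5).

The Bayesian posterior is proportional to $\bar\mu_0(\theta)\prod_iZ^\theta_{i,t}$. Its normalizing sum is a martingale bounded below by $\bar\mu_0(\theta^*)$, so it has a finite positive limit. Thus (5) gives (b).

For (c), note that $P_i^\theta\ge Z_i^\theta P_i^{\theta^*}$ as measures. The total variation distance between their conditional laws at time $t$ is therefore at most
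$$\mathbb E^*\big[(1-Z_i^\theta/Z^\theta_{i,t})^+\,\big|\,s^i_1,\dots,s^i_t\big].$$
By (F), this tends to zero on $\{Z_i^\theta>0\}$. By (5), it does so for every $\theta$ in the support of $\mu_\infty$. Part (a) and dominated convergence complete the proof. ∎

## VI. Beliefs over Events: Asymptotic Exaggeration

Throughout this section, agents hold beliefs over events.

### A. Which Opinions Merge

A *site* $(i,u)$, with $u\ge1$, stands for the signal of agent $i$ that lies $u$ periods ahead. Sites $(i_1,u_1),\dots,(i_k,u_k)$ form a *chain* if
$$u_l-u_{l-1}>d(i_{l-1},i_l)\qquad(2\le l\le k).$$
They form a *chain from $j$* if also $u_1>d(j,i_1)$. A messenger starting at $j$ can collect these signals if crossing an edge and reading a signal each take one period.

*Theorem 3:* (a) Suppose $\nu_{i,0}\ll\mu_{i,0}$ for all $i$, $\mathbb P^*=\mathbb Q^\nu$, and all forecasts $m^\nu_{i,t}(\sigma)$ are at least some $c>0$. Fix a chain from $j$ and signal values $\sigma_1,\dots,\sigma_k$, and put $E_t=\{r^{i_l}_{t+u_l}=\sigma_l\text{ for all }l\}$. For every measurable $B\subseteq\Theta$,
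$$\mu_{j,t}(B\cap E_t)-\bar\mu_t(B)\,\nu_{j,t}(E_t)\to0\qquad\mathbb P^*\text{-almost surely.}\tag{6}$$
In particular, $\mu_{j,t}(E_t)-\nu_{j,t}(E_t)\to0$.

(b) If a finite set of sites is not a chain from $j$, there are profiles satisfying the hypotheses of (a), with i.i.d. binary true signals, for which the two opinions of agent $j$ about those sites do not merge.

*Proof:* (a) Call a uniformly bounded sequence *negligible* if it tends to zero almost surely, and write $\approx$ for equality up to such a sequence. By (F), conditioning along an increasing filtration preserves negligibility. Put $p=m^\nu$ and
$$\delta_{j,t}(E)=\mu_{j,t}(B\cap E)-\bar\mu_t(B)\nu_{j,t}(E).$$
Let $O_{j,t}=\{r^j_{t+1}=s^j_{t+1}\}$. Equation (1) gives, uniformly in $E$,
$$\delta_{j,t+1}(E)\approx a_{jj}\frac{\delta_{j,t}(E\cap O_{j,t})}{p_{j,t}(s^j_{t+1})}+\sum_{l\in\mathcal N_j}a_{jl}\delta_{l,t}(E).\tag{7}$$
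Indeed, the error is at most $\|m^\mu_{j,t}-p_{j,t}\|_\infty/c+|\bar\mu_{t+1}(B)-\bar\mu_t(B)|$, which is negligible by Theorem 1.

We induct on the length $k$ of the chain, for all agents at once. The case $k=0$ follows from Theorem 1 and Lemma 2(a).

*Step 1: the first site is $(j,1)$.* This step adapts the induction in [5]. Write $E_t=\{r^j_{t+1}=\sigma_1\}\cap E'_t$. The sites of $E'_t$ form a chain from $j$ when viewed at time $t+1$. They also form a chain from every neighbor of $j$ when viewed at time $t$. By induction and (7),
$$\delta_{j,t}(E'_t\cap O_{j,t})/p_{j,t}(s^j_{t+1})\approx0.$$
Multiply by $\mathbf 1\{s^j_{t+1}=\sigma_1\}$ and condition on $\mathcal F_t$ to obtain $\delta_{j,t}(E_t)\approx0$.

*Step 2: the general case.* Put $i=i_1$. Let $G_t$ be the time shift of $E_t$ whose first signal is at time $t+1$. Define the vector $x^g_t=(\delta_{l,t}(G_{t+g}))_{l=1}^n$ for $g\ge0$. Step 1 gives $x^0_{i,t}\approx0$. We must show $x^g_{j,t}\approx0$ for $g=u_1-1\ge d(j,i)$.

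Equation (7) has the form
$$x^g_{t+1}\approx Ax^{g+1}_t+\eta^g_{t+1}.\tag{8}$$
Here $\eta^g_{l,t+1}$ is bounded, depends only on $\mathcal F_t$ and $s^l_{t+1}$, and has conditional mean zero given $\mathcal F_t$.

Multiply (8) by $A^g$ and condition on $\mathcal F_t$. Induction on $g$ gives $(A^gx^g_t)_i\approx0$ for every $g$. Consequently,
$$\sum_l(A^g)_{il}\,\eta^g_{l,t+1}\approx0.$$
Now condition on $\mathcal F_t$ and $s^l_{t+1}$. Conditional independence removes all terms but the $l$th. Thus $\eta^g_{l,t+1}\approx0$ whenever $(A^g)_{il}>0$, that is, whenever $g\ge d(l,i)$.

If $g\ge d(j,i)$ and $a_{jl}>0$, then $g+1\ge d(l,i)$. We can therefore iterate (8) any fixed number $N$ of times:
$$x^g_{j,t+N}\approx(A^Nx^{g+N}_t)_j\approx\sum_l\big[(A^N)_{jl}-(A^{g+N})_{il}\big]x^{g+N}_{l,t}.$$
All entries of $x$ lie in $[-1,1]$, and the coefficients tend to zero as $N\to\infty$. Hence $x^g_{j,t}\approx0$.

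(b) Add $(j,0)$ to the set and order the sites by time. Two consecutive sites $(i,u)$ and $(i',u+g)$ must satisfy $i\ne i'$ and $0\le g\le d(i,i')$.

Let $\mathbb P^*$ consist of independent fair signs. Let $\mathbb P'$ differ only in that each pair $(r^i_t,r^{i'}_{t+g})$ has correlation $1/2$. Take $\Lambda$ to be a singleton and use the common priors $\nu_0=\mathbb P^*$ and $\mu_0=(\mathbb P^*+\mathbb P')/2$. No chain contains a correlated pair, so both laws are uniform on every chain.

Unrolling (1) gives
$$\mu_{l,t}=\sum_F\kappa_{l,t}(F)\prod_{(e,\tau)\in F}\frac{\mathbf 1\{r^e_\tau=s^e_\tau\}}{m_{e,\tau-1}(s^e_\tau)}\;\mu_0.$$
Here $\kappa_{l,t}$ is the distribution of the set $F$ of self-loop steps of an $A$-random walk run backward from $(l,t)$. Each $F\cup\{(l,t+1)\}$ is a chain. By induction all forecasts equal $1/2$, and $\mu_{l,t}=\sum_F\kappa_{l,t}(F)\mu_0(\cdot|r_F=s_F)$.

If $u\ge1$, the mean of $r^i_{t+u}r^{i'}_{t+u+g}$ under $\mu_{j,t}$ is $1/4$. If $u=0$, the mean of $r^{i'}_{t+g}$ is $a_{jj}s^j_t/4$. Under $\nu_{j,t}$, both means are zero. ∎

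Thus a false belief about a correlation can survive forever when the signals involved are too far apart in the network for their separation in time.

### B. The Law That the Society Learns

Let $P$ be a stationary law on a finite alphabet. Its *Boolean cumulants* $b$ (see [17]) are determined recursively by
$$P(\sigma_1\cdots\sigma_k)=\sum\prod_{\text{pieces }y}b(y),$$
where the sum is over all ways of cutting the word into consecutive nonempty pieces. Thus $b(\sigma)=P(\sigma)$ and $b(\sigma\sigma')=P(\sigma\sigma')-P(\sigma)P(\sigma')$. The law is i.i.d. exactly when $b$ vanishes on all words of length at least two.

For $0<a<1$, define the *$a$-exaggeration* of $P$ by
$$P^\dagger(\sigma_1\cdots\sigma_k)=\sum\prod_{\text{pieces }y}a^{1-|y|}\,b(y).\tag{9}$$
This preserves one-period marginals and divides lag-one covariances by $a$. It equals $P$ if and only if $P$ is i.i.d. We call it *positive* if (9) is strictly positive for every word.

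A law is *2-dependent* if $(r_l)_{l\le t}$ and $(r_l)_{l\ge t+3}$ are independent for every $t$. This covers signals driven by independent shocks that last up to three periods.

*Lemma 3:* If $P$ is stationary and 2-dependent and $P^\dagger$ is positive, then $P^\dagger$ is a stationary 2-dependent law. Moreover,
$$P(\sigma_1\cdots\sigma_{t+1})=(1-a)\sum_{k=0}^{t-1}a^kP(\sigma_1\cdots\sigma_{t-k})P^\dagger(\sigma_{t-k+1}\cdots\sigma_{t+1})+a^tP^\dagger(\sigma_1\cdots\sigma_{t+1}).\tag{10}$$

*Proof:* On $L^2(P)$, let $\Pi$ be the projection onto constants, $C=\mathrm{Id}-\Pi$, and $I_l$ multiplication by $\mathbf 1\{r_l=\sigma_l\}$. Inserting $\mathrm{Id}=\Pi+C$ between the factors of $\langle1,I_1\cdots I_k1\rangle$ shows that
$$b(\sigma_1\cdots\sigma_k)=\langle1,I_1CI_2C\cdots CI_k1\rangle.\tag{11}$$
With $M=\Pi+a^{-1}C$, the same expansion gives
$$P^\dagger(\sigma_1\cdots\sigma_k)=\langle1,I_1MI_2M\cdots MI_k1\rangle.$$
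The operator $M$ is self-adjoint and fixes constants. Summing over the first or the last letter therefore deletes that letter, so $P^\dagger$ defines a stationary law.

Summing over $\sigma_{t+1}$ and $\sigma_{t+2}$ gives $\langle f,g\rangle$, where $f=M^3I_tM\cdots MI_11$ and $g=I_{t+3}M\cdots MI_k1$. These functions depend on $(r_l)_{l\le t}$ and $(r_l)_{l\ge t+3}$, respectively. Hence
$$\langle f,g\rangle=\langle f,1\rangle\langle1,g\rangle=P^\dagger(\sigma_1\cdots\sigma_t)P^\dagger(\sigma_{t+3}\cdots\sigma_k),$$
which proves 2-dependence.

For (10), insert $\mathrm{Id}=aM+(1-a)\Pi$ into the rightmost gap of $\langle1,I_1\cdots I_{t+1}1\rangle$. The term containing $\Pi$ factors. In the other term, repeat the insertion at the next gap to the left, and continue to the first gap. ∎

*Theorem 4:* Let $\mathbb P^*=\bigotimes_iP_i$, with every $P_i$ stationary and 2-dependent. Suppose the $a_{ii}$-exaggeration $P_i^\dagger$ of each $P_i$ is positive. Suppose also that $\mathbb P^\dagger=\bigotimes_iP_i^\dagger$ is absolutely continuous with respect to every agent's prior distribution of $r$. Then, $\mathbb P^*$-almost surely:

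(a) All forecasts are eventually correct.

(b) Opinions about the more distant future converge to the exaggerated laws. For all $i,j$, all $u>n$, and every word,
$$\mu_{j,t}\big(r^i_{t+u}=\sigma_1,\dots,r^i_{t+u+k-1}=\sigma_k\big)\to P_i^\dagger(\sigma_1\cdots\sigma_k).$$

(c) Suppose $\Lambda$ is countable and every theory has a stationary, finitely dependent law. Then every agent's belief in the set of theories whose individual streams have laws $P_1^\dagger,\dots,P_n^\dagger$ tends to one. In particular, **unless every true stream is i.i.d., belief in the true law tends to zero.**

Parts (a) and (b) also have a version without absolute continuity. Assume only that the relative entropy of $\mathbb P^\dagger$ with respect to each prior, restricted to $(r_1,\dots,r_T)$, is $o(T)$. Then the errors $e_t$ in (a) and (b) satisfy $T^{-1}\sum_{t<T}\mathbb E^*|e_t|\to0$.

Part (c) applies whenever every agent gives $\mathbb P^\dagger$ some weight, however much weight she gives the truth. An isolated Bayesian with a grain of truth would learn the law of her own stream, since distinct stationary finitely dependent laws are mutually singular. Before the proof, we give two settings in which positivity holds.

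*Example 2 (weak signals about short-lived shocks):* Let $(\xi_t)$ be any stationary 2-dependent process. Given $\xi$, let signals be independent with probabilities $q(\sigma)(1+f(\xi_t,\sigma))$, where $q>0$, $\mathbb Ef(\xi_t,\sigma)=0$, and $|f|\le\beta\le a^2/25$. We claim that the $a$-exaggeration is positive.

Formula (11) may be evaluated in $L^2$ of the shocks, with $I_l$ replaced by $q(\sigma_l)(1+f(\xi_l,\sigma_l))$, because the moments agree. For $k\ge2$, expand by choosing $1$ or $f$ at each position. A term vanishes if $1$ is chosen at an end, since $C1=0$. It also vanishes if $1$ is chosen twice in succession, by 2-dependence. At most $2^{k-2}$ terms remain, each with at least $(k+1)/2$ factors $f$. Since $\|C\|\le1$,
$$a^{1-k}|b(\sigma_1\cdots\sigma_k)|\le\tfrac\beta2\big(\tfrac25\big)^{k-1}\prod_lq(\sigma_l).$$
Put $x_k=P^\dagger(\sigma_1\cdots\sigma_k)/\prod_lq(\sigma_l)$, with $x_0=x_1=1$. Suppose $x_l\ge x_{l-1}/2$ for all $l<k$. Splitting off the last piece in (9) gives
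$$x_k\ge x_{k-1}\Big(1-\tfrac\beta2\sum_{l\ge1}(4/5)^l\Big)\ge x_{k-1}/2,$$
which proves the claim.

*Example 3 (an unknown serial correlation):* For $|\rho|\le1/4$, define $P_\rho$ on $\{\pm1\}$ by $b(\sigma)=1/2$, $b(\sigma\sigma')=\rho\sigma\sigma'/4$, and $b=0$ on longer words. Then $x_k=2^kP_\rho(\sigma_1\cdots\sigma_k)$ is the sum of $\prod\rho\sigma_l\sigma_{l+1}$ over all sets of disjoint adjacent pairs. The ratios $y_k=x_k/x_{k-1}$ satisfy $y_1=1$ and
$$y_k=1+\rho\sigma_{k-1}\sigma_k/y_{k-1}\ge1/2.$$
Averaging over a letter removes the pairs containing it. Thus $P_\rho$ is a positive, stationary, 1-dependent law with lag-one correlation $\rho$.

Suppose all agents have self-confidence $a$, and theory $\rho$ says that the streams are independent with law $P_\rho$. If the truth satisfies $|\rho^*|<a/4$, its exaggeration is $P_{\rho^*/a}$. With a common discrete prior that charges $\rho^*/a$, all agents almost surely become certain of that value.

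A common prior with full support on $[-1/4,1/4]$ leads to the same value in time average. Indeed, $|\partial_\rho y_k|\le2+4|\rho||\partial_\rho y_{k-1}|$, so the log-likelihood of $T$ periods is $O(T)$-Lipschitz near $\rho^*/a$. Restricting the prior to arbitrarily small intervals around $\rho^*/a$ verifies the $o(T)$ condition. Under $P_\rho$, the means of $r_1r_2$ and $r_1r_2r_4r_5$ are $\rho$ and $\rho^2$. The averaged version of (b) therefore gives
$$\frac1T\sum_{t<T}\mathbb E^*\int(\rho-\rho^*/a)^2\,d\mu_{j,t}\to0.$$

*Proof of Theorem 4:* Multiply each $\mu_{i,0}$ by a density depending only on $r$, to obtain $\nu_{i,0}\ll\mu_{i,0}$ with marginal $\mathbb P^\dagger$ on $\Omega$. Marginals on $\Omega$ themselves obey (1), and we use the same notation for them. We first show that
$$\mathbb Q^\nu=\mathbb P^*.\tag{12}$$

By induction on (1), the density of $\nu_{j,u}$ with respect to $\mathbb P^\dagger$ depends on $r$ only through $r_1,\dots,r_{u-1}$ and $r^j_u$. For $j\ne i$, Lemma 3 then implies that $(r^i_l)_{l\ge u+2}$ has law $P_i^\dagger$ under $\nu_{j,u}$.

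Fix $i$, put $a=a_{ii}$, and unroll only the self-confidence term of (1):
$$\nu_{i,t}=\sum_{k=0}^{t-1}a^kL_k\sum_{j\in\mathcal N_i}a_{ij}\nu_{j,t-k-1}+a^tL_t\mathbb P^\dagger,\qquad L_k=\prod_{l=t-k+1}^t\frac{\mathbf 1\{r^i_l=s^i_l\}}{m^\nu_{i,l-1}(s^i_l)}.$$
By (10), $P_i$ is positive on all words. Suppose the forecasts of agent $i$ before time $t$ are the conditional probabilities of $P_i$. The denominator of $L_k$ is then $P_i(s^i_1\cdots s^i_t)/P_i(s^i_1\cdots s^i_{t-k})$. Evaluating the last display on $\{r^i_{t+1}=\sigma\}$ gives
$$P_i(s^i_1\cdots s^i_t)\,m^\nu_{i,t}(\sigma)=(1-a)\sum_{k<t}a^kP_i(s^i_1\cdots s^i_{t-k})P_i^\dagger(s^i_{t-k+1}\cdots s^i_t\sigma)+a^tP_i^\dagger(s^i_1\cdots s^i_t\sigma).$$
By (10), the right side is $P_i(s^i_1\cdots s^i_t\sigma)$. Since $m^\nu_{i,0}(\sigma)=P_i(\sigma)$, induction proves (12). The term $k=0$ also gives $m^\nu_{i,t}(\sigma)\ge(1-a)P_i(\sigma)$.

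Theorems 1 and 3 now apply, and the former gives (a). Let $E_t$ be the event in (b). Its sites form a chain from $j$, because $u>n>d(j,i)$. Since $u\ge3$, we have $\nu_{j,t}(E_t)=P_i^\dagger(\sigma_1\cdots\sigma_k)$. Thus (6) with $B=\Theta$ gives (b).

For (c), take $B=\{\lambda\}\times\Omega$, and let $P_i^\lambda$ be the law of stream $i$ under $\lambda$. On $B$, the density of $\mu_{j,t}$ with respect to $\mathbb P^\lambda$ depends only on $r_1,\dots,r_t$. For large $u$, finite dependence gives $\mu_{j,t}(B\cap E_t)=\mu_{j,t}(B)P_i^\lambda(\sigma_1\cdots\sigma_k)$. By (6),
$$\mu_\infty(B)\big[P_i^\lambda(\sigma_1\cdots\sigma_k)-P_i^\dagger(\sigma_1\cdots\sigma_k)\big]=0.$$
Every theory with positive limiting belief therefore has the exaggerated stream laws. By Lemma 2(b), these theories have total limiting belief one.

For the final assertion, work with marginals on $\Omega$ and put $\nu_{i,0}=\mathbb P^\dagger$. Forecasts before time $T$ depend only on the prior distributions of $(r_1,\dots,r_T)$. Applying (2) with state space $S^T$, followed by the Pinsker and Cauchy–Schwarz inequalities, gives the averaged version of (a).

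Now repeat the proof of Theorem 3(a) with $B=\Theta$, calling a bounded sequence negligible when its expected absolute value tends to zero in time average. This class is closed under sums, bounded multiples, time shifts, conditional expectations, and uniform limits, which are the only operations used. This gives the averaged version of (b). ∎

### C. A Changing State of the World

Exaggeration also arises with unbounded memory and with signals correlated across agents. We show this for small self-confidence, without assuming that any theory yields exactly correct forecasts.

Let $\Lambda$ be finite. Under theory $\lambda$, a hidden state $x_t$ follows a stationary finite Markov chain with strictly positive transition matrix $K^\lambda$ and invariant distribution $\pi^\lambda$. Given the chain, signals are independent, and $s^i_t=\sigma$ with probability
$$q_i(\sigma)\big(1+f_i^\lambda(x_t,\sigma)\big)>0,\qquad\text{where }\sum_x\pi^\lambda(x)f_i^\lambda(x,\sigma)=0.$$
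All theories thus have the same one-period marginals $q_i$. Define
$$c^\lambda_{ji,u}(\sigma,\sigma')=\frac{\mathbb P^\lambda(s^j_t=\sigma,\ s^i_{t+u}=\sigma')}{q_j(\sigma)q_i(\sigma')}-1=\sum_{x,x'}\pi^\lambda(x)f_j^\lambda(x,\sigma)(K^\lambda)^u(x,x')f_i^\lambda(x',\sigma')$$
for $u\ge1$. These quantities decay geometrically in $u$.

Let $A=\epsilon I+(1-\epsilon)W$, where $W$ is a primitive stochastic matrix with zero diagonal. Let the truth be $\lambda^*\in\Lambda$, and put
$$J(\lambda)=\sum_{u\ge1}\sum_{i,j}v_i(W^{u-1})_{ij}\sum_{\sigma,\sigma'}q_j(\sigma)q_i(\sigma')\,c^\lambda_{ji,u}(\sigma,\sigma')\,c^{\lambda^*}_{ji,u}(\sigma,\sigma').$$

*Theorem 5:* In this setting, suppose all priors charge every theory. There is $\epsilon_0>0$, depending only on $W$ and the theories, such that for $0<\epsilon<\epsilon_0$, every agent's belief in every $\lambda$ with $J(\lambda)<\max J$ tends to zero exponentially fast, $\mathbb P^*$-almost surely.

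The criterion $J$ is linear in a theory's correlations, so it rewards overstating them. Consider a rival that replaces $f^{\lambda^*}$ by $\gamma f^{\lambda^*}$ with $\gamma>1$. This is a valid theory for $\gamma$ close enough to one, and its score is $\gamma^2J(\lambda^*)$. If some agent's consecutive signals are dependent, then $J(\lambda^*)>0$, and the presence of this rival eliminates the truth.

*Proof:* The symbols $O$ and $o$ refer to $\epsilon\to0$. They hold uniformly over priors and histories, for all $t$ beyond a deterministic time depending on $\epsilon$.

Let $m^\lambda_{i,t}$ be the forecast of agent $i$ conditional on $\lambda$. All forecasts are bounded below, so (1) gives $\mu_{t+1}(\lambda)=(W+O(\epsilon))\mu_t(\lambda)$. Iterate a fixed number $N$ of times, and use $W^N\to\mathbf 1v'$ and $\mu_{i,t}\le\bar\mu_t/v_i$. It follows that
$$\mu_{i,t}(\lambda)/\bar\mu_t(\lambda)=1+o(1),\qquad\bar\mu_{t+1}(\lambda)/\bar\mu_t(\lambda)=1+O(\epsilon).\tag{13}$$

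Fix $\lambda$ and suppress it from $K$, $\pi$, and $f$. Let the row vector $\pi+z_{i,t}$ be the belief of agent $i$ about $x_{t+1}$ given $\lambda$. By (1),
$$z_{i,t+1}=\Big[\alpha_{ii}\big(BU(\pi+z_{i,t};s^i_{t+1})-\pi\big)+\sum_{j\ne i}\alpha_{ij}z_{j,t}\Big]K,$$
with convex weights
$$\alpha_{ii}=\frac{\epsilon\,\mu_{i,t}(\lambda)\,m^\lambda_{i,t}(s^i_{t+1})}{\mu_{i,t+1}(\lambda)\,m_{i,t}(s^i_{t+1})},\qquad\alpha_{ij}=\frac{(1-\epsilon)W_{ij}\,\mu_{j,t}(\lambda)}{\mu_{i,t+1}(\lambda)}.$$
By (13), $\alpha_{ii}=O(\epsilon)$ and $\alpha_{ij}=W_{ij}+o(1)$. The matrix $K$ strictly contracts zero-sum row vectors in $\ell^1$, so $z_{i,t}=O(\epsilon)$.

This holds for every theory, so $m^\lambda_{i,t}$ and $m_{i,t}$ are both $q_i+O(\epsilon)$. Hence $\alpha_{ii}=\epsilon+o(\epsilon)$, and
$$z_{i,t+1}=\Big[\epsilon\,\pi(\cdot)f_i(\cdot,s^i_{t+1})+\sum_jW_{ij}z_{j,t}\Big]K+o(\epsilon).$$
Unrolling, and using the contraction to sum the errors, we obtain
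$$\frac{m^\lambda_{i,t}(s^i_{t+1})}{q_i(s^i_{t+1})}=1+\epsilon g^\lambda_{i,t}+o(\epsilon),\qquad g^\lambda_{i,t}=\sum_{u=1}^t\sum_j(W^{u-1})_{ij}\,c^\lambda_{ji,u}(s^j_{t+1-u},s^i_{t+1}).$$

Next, (1) gives the exact identity
$$\frac{\bar\mu_{t+1}(\lambda)}{\bar\mu_t(\lambda)}=1+\epsilon\sum_iv_i\frac{\mu_{i,t}(\lambda)}{\bar\mu_t(\lambda)}\,\frac{m^\lambda_{i,t}-m_{i,t}}{m_{i,t}}(s^i_{t+1}).$$
Its logarithm is $\epsilon\sum_iv_i[(m^\lambda_{i,t}-m_{i,t})/q_i](s^i_{t+1})+o(\epsilon^2)$. For two theories $\lambda$ and $\lambda'$, the increment of $\log(\bar\mu_t(\lambda)/\bar\mu_t(\lambda'))$ is therefore
$$\epsilon^2\sum_iv_i(g^\lambda_{i,t}-g^{\lambda'}_{i,t})+o(\epsilon^2).$$

The true process is ergodic. Its pair distributions are $q_jq_i(1+c^{\lambda^*}_{ji,u})$, and $\sum q_jq_ic^\lambda_{ji,u}=0$. By the ergodic theorem and the geometric decay of $c$, the time average of $\sum_iv_ig^\lambda_{i,t}$ converges almost surely to $J(\lambda)$. Thus
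$$\limsup_{t\to\infty}\frac1t\log\frac{\bar\mu_t(\lambda)}{\bar\mu_t(\lambda')}\le\epsilon^2\big(J(\lambda)-J(\lambda')+o(1)\big).$$
Take $\lambda'$ to maximize $J$. The right side is negative for small $\epsilon$, and $\mu_{i,t}(\lambda)\le\bar\mu_t(\lambda)/v_i$. ∎

## VII. Conclusions

We showed that absolute continuity of priors passes to the self-generated laws of a strongly connected society, for arbitrary state spaces and arbitrary dependence over time. With independent streams and countably many full-support laws, one grain of truth gives strong merging and the same surviving laws as centralized Bayesian learning.

When agents pool opinions about events, correct forecasts and correct beliefs can conflict. Averaging dampens each agent's response to recent news, and a theory that overstates the significance of that news corrects the damping. The data then favor that theory over the truth.

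We identified the resulting law exactly for independent stationary 2-dependent streams whose exaggeration is positive and allowed by the priors. We also obtained the selection criterion for hidden Markov theories under small self-confidence. Determining the limit for strong or long-range dependence at arbitrary influence weights remains open.

## References

[1] A. Tahbaz-Salehi, A. Sandroni, and A. Jadbabaie, "Learning under social influence," in *Proceedings of the IEEE Conference on Decision and Control*, 2009.

[2] D. Blackwell and L. Dubins, "Merging of opinions with increasing information," *Annals of Mathematical Statistics*, vol. 33, no. 3, pp. 882–886, 1962.

[3] E. Kalai and E. Lehrer, "Weak and strong merging of opinions," *Journal of Mathematical Economics*, vol. 23, pp. 73–86, 1994.

[4] A. Jadbabaie, P. Molavi, A. Sandroni, and A. Tahbaz-Salehi, "Non-Bayesian social learning," *Games and Economic Behavior*, vol. 76, no. 1, pp. 210–225, 2012.

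[5] P. Molavi and A. Jadbabaie, "On non-Bayesian social learning," arXiv:1103.4395, 2011.

[6] R. Parasnis, M. Franceschetti, and B. Touri, "Non-Bayesian social learning on random digraphs with aperiodically varying network connectivity," arXiv:2010.06695, 2020.

[7] M. Kayaalp, Y. İnan, E. Telatar, and A. H. Sayed, "On the arithmetic and geometric fusion of beliefs for distributed inference," arXiv:2204.13741, 2022.

[8] P. Molavi, A. Tahbaz-Salehi, and A. Jadbabaie, "A theory of non-Bayesian social learning," *Econometrica*, vol. 86, no. 2, pp. 445–490, 2018.

[9] S. Oukaci, P. Rodríguez Farrés, and J. Cerquides, "Non-Bayesian social learning with heterogeneous and time-varying aggregation rules," arXiv:2610.13611, 2026.

[10] B. Wu and C. A. Uribe, "Frequentist guarantees of distributed (non)-Bayesian inference," arXiv:2311.08214, 2023.

[11] K. Dasaratha, B. Golub, and N. Hak, "Learning from neighbours about a changing state," *Review of Economic Studies*, vol. 90, no. 5, pp. 2326–2369, 2023.

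[12] M. Kayaalp, V. Bordignon, S. Vlaski, V. Matta, and A. H. Sayed, "Distributed Bayesian learning of dynamic states," arXiv:2212.02565, 2022.

[13] R. Ranjan and T. Gneiting, "Combining probability forecasts," *Journal of the Royal Statistical Society, Series B*, vol. 72, no. 1, pp. 71–91, 2010.

[14] M. Rabin and D. Vayanos, "The gambler's and hot-hand fallacies: Theory and applications," *Review of Economic Studies*, vol. 77, no. 2, pp. 730–778, 2010.

[15] J. M. C. Clark, D. L. Ocone, and C. Coumarbatch, "Relative entropy and error bounds for filtering of Markov processes," *Mathematics of Control, Signals, and Systems*, vol. 12, pp. 346–360, 1999.

[16] Yu. M. Kabanov, R. Sh. Liptser, and A. N. Shiryaev, "On the question of absolute continuity and singularity of probability measures," *Mathematics of the USSR-Sbornik*, vol. 33, no. 2, pp. 203–221, 1977.

[17] R. Speicher and R. Woroudi, "Boolean convolution," in *Free Probability Theory*, Fields Institute Communications, vol. 12, pp. 267–279, 1997.
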